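\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Sb}{\mathcal{S}_+}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ps}{\mathbb{P}_s}
\newcommand{\matI}{\mathbf{I}}
\newcommand{\matM}{\mathbf{M}}
\newcommand{\matY}{\mathbf{Y}}
\newcommand{\matG}{\mathbf{\Gamma}}
\newcommand{\matS}{\mathbf{\Sigma}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hA}{\hat{A}}

\title{Fast and minimax rates for learning continuous DPPs\\ with kernel methods}
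\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous determinantal point process (DPP) can be fitted nonparametrically by maximizing a trace-penalized likelihood over positive operators on an RKHS, with the Fredholm determinant replaced by a determinant over $n$ random points.
Fanuel and Bardenet, who introduced this estimator, showed that it approaches the optimal likelihood at rate $n^{-1/2}$, provided that an unpenalized maximizer exists.
For universal kernels, there is no such maximizer.
In this paper, we prove an oracle inequality for the same estimator that needs no maximizer, allows for misspecification, and bounds both the likelihood gap and the Hellinger distance to the law of the data.
For a Sobolev space of order $\nu$ on $[0,1]^d$, with $s$ observed patterns and $n\geq s$, the squared Hellinger risk is $s^{-(2\nu+d)/(2\nu+3d)}$ up to logarithms.
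We also prove that this power of $s$ is exactly the minimax rate.
For the Gaussian kernel, the risk is $1/s$ up to logarithms.
\end{abstract}

\section{Introduction}
A determinantal point process (DPP) is a random configuration whose points repel each other in a way encoded by a positive semi-definite kernel.
First studied in physics \citep{Mac75}, DPPs are now standard models in spatial statistics \citep{LMR15} and machine learning \citep{KT12}.
We ask how accurately the law of a DPP on a continuous domain can be learned from $s$ independent realizations, when its kernel is only assumed to be smooth.

\citet{FB21} proposed a likelihood method for this task.
They parametrize the kernel by a positive trace-class operator on a reproducing kernel Hilbert space (RKHS), penalize the trace with a weight $\lambda$, and approximate the normalizing Fredholm determinant using $n$ uniform points.
Their main theorem says that, for $\lambda\gtrsim n^{-1/2}$, the solution is within $O(\lambda\Tr A_\star)$ of the optimal log-likelihood, where $A_\star$ is the unpenalized maximum likelihood estimator (MLE).
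This guarantee has three limitations.
The operator $A_\star$ does not exist for Gaussian or Sobolev kernels.
The rate does not improve with the smoothness of the RKHS.
Finally, the fitted process is not compared with the process that generated the data.

In this paper, we address all three without changing the estimator.
Our first contribution is an oracle inequality (Theorem~\ref{thm:oracle}) in which the threshold $n^{-1/2}$ is replaced, up to logarithms, by a spectral quantity $\eps_m$, where $m=\min(s,n)$.
One has $\eps_m=o(m^{-1/2})$ for every RKHS, and $\eps_m\lesssim m^{-(2\nu+d)/(2\nu+3d)}$ for the Sobolev space of order $\nu$ in dimension $d$.
Our second contribution is that the latter exponent is optimal: we determine the minimax Hellinger risk over Sobolev trace balls up to constants (Theorem~\ref{thm:minimax}).
The exponent lies strictly between the classical exponents for a function of $d$ variables and for a function of $2d$ variables.
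Along the way, we obtain a fast rate for differences of sampled Fredholm determinants (Theorem~\ref{thm:fredholm}).

Section~\ref{s:notation} fixes notation, and Section~\ref{s:dpp} reviews the model and earlier work.
Section~\ref{s:sampling} studies the sampling approximation, and Section~\ref{s:theory} states the statistical results.
All proofs are in the Supplementary Material.

\subsection{Notation and background}\label{s:notation}
\paragraph{Sets.}
Let $\mu$ be the uniform probability measure on a compact set $\calX\subset\R^d$ of positive volume.
Let $\calH$ be a real RKHS on $\calX$ with a continuous kernel and feature map $\phi$, scaled so that $\|\phi(x)\|\leq1$.
The set of finite configurations $\calC\subset\calX$ carries the measure $\Lambda=\sum_{k\geq0}\mu^{\otimes k}/k!$.
It has total mass $e$ and gives mass $1$ to the empty configuration.
For laws $P,P'$ with $\Lambda$-densities $p,p'$, the squared Hellinger distance is
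$h^2(P,P')=\frac12\int(\sqrt p-\sqrt{p'})^2\rmd\Lambda=1-\int\sqrt{pp'}\,\rmd\Lambda$.
We abbreviate $\int g\,\rmd P$ as $Pg$.

\paragraph{Operators and matrices.}
We write $\Sb(\calH)$ for the cone of positive semi-definite trace-class operators on $\calH$, $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm, and $u\otimes v$ for $g\mapsto\langle v,g\rangle u$.
For $\calC=\{x_1,\dots,x_k\}$, the operator $\Phi_\calC:\R^k\to\calH$ has columns $\phi(x_i)$, and
$A_\calC=\Phi_\calC^*A\Phi_\calC=[\langle\phi(x_i),A\phi(x_j)\rangle]_{i,j}$.
An empty determinant equals $1$.

\paragraph{Covariance operators.}
Let $C=\int\phi\otimes\phi\,\rmd\mu$, so that $\Tr C\leq1$.
Its eigenvalues are $\sigma_1\geq\sigma_2\geq\cdots$, with $\sigma_1>0$.
We let $\Pi_r$ project onto the first $r$ eigenvectors ($\Pi_r=\I$ if $r\geq\dim\calH$) and set $t_r=\sum_{j>r}\sigma_j$.
Given i.i.d.\ points $x'_1,\dots,x'_n$ from $\mu$, independent of the data, $\mu_n$ is their empirical measure and $C_n=\int\phi\otimes\phi\,\rmd\mu_n$.

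\paragraph{Constants.}
The letter $c$ denotes a positive absolute constant that may change from line to line.
Constants hidden in $\lesssim$ and $\asymp$ may depend on $\calH$ and on the radius of the trace ball considered.

\section{L-ensembles and their estimation}\label{s:dpp}
\paragraph{L-ensembles with a smooth kernel.}
For a bounded measurable map $w$ from $\calX$ to a separable Hilbert space, Fredholm's expansion \citep[Chapter 3]{Sim05} reads
\begin{equation}\label{eq:expansion}
\int\det[\langle w(x),w(y)\rangle]_{x,y\in\calC}\,\rmd\Lambda(\calC)=\det\Big(\I+\int w\otimes w\,\rmd\mu\Big).
\end{equation}
Every bounded $A\succeq0$ therefore defines a law $P_A$, called an L-ensemble, with density
\[
p_A(\calC)=e^{-Z(A)}\det A_\calC,\qquad Z(A)=\log\det(\I+A^{1/2}CA^{1/2})=\log\det(\I+C^{1/2}AC^{1/2}).
\]
This is the DPP with correlation kernel $\langle T_A\phi(x),T_A\phi(y)\rangle$, where $T_A=(\I+A^{1/2}CA^{1/2})^{-1/2}A^{1/2}$.
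Its intensity and expected cardinality are
\[
\varrho_A(x)=\|T_A\phi(x)\|^2,\qquad N(A)=\mu\varrho_A=\Tr\big[A^{1/2}CA^{1/2}(\I+A^{1/2}CA^{1/2})^{-1}\big].
\]
We observe configurations $\calC_1,\dots,\calC_s$, with empirical measure $\Ps$ and mean cardinality $\bar k=\Ps|\calC|$.
As in \citet{FB21}, their kernel matrices $\Phi_{\calC_\ell}^*\Phi_{\calC_\ell}$ are assumed to be invertible, almost surely when the data are random.
This is automatic for strictly positive definite kernels, and for data drawn from some $P_A$.
The negative log-likelihood is $f(A)=-\Ps\log p_A$.

\paragraph{Previous work on rates for DPPs.}
On a finite ground set, \citet{BMRU17} derived asymptotic rates for the MLE, \citet{MS15} gave a fixed point algorithm, and \citet{CP26} studied the existence of the MLE and its regularization.
In the continuous case, our starting point is \citet{FB21}, whose construction relies on the representer theorem of \citet{MBR20}.

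The closest statistical results are those of \citet{Bar13,Bar26}, for estimators built from robust tests and from a Bayes-like posterior, respectively.
Both papers give Hellinger oracle inequalities for general DPPs, and the second also gives adaptive rates for translation-invariant kernels.
These procedures are more robust to misspecification than a likelihood method.
For general kernels, the analysis bounds the Hellinger distance by distances between eigenvalues and between eigenfunctions, and then counts parameters.
On our Sobolev ball, keeping $r$ basis functions in this way costs $r^2\log s/s+r^{-2\nu/d}$, which leads to the exponent $2\nu/(2\nu+2d)$.
Our exponent $(2\nu+d)/(2\nu+3d)$ is strictly larger.
We know of no earlier minimax rate for these classes, and of no earlier Hellinger bound for the estimator of \citet{FB21}.

\section{A sharper analysis of the sampling approximation}\label{s:sampling}
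\paragraph{The estimator and its known guarantee.}
Define $Z_n$, $N_n$ and $f_n$ by substituting $C_n$ for $C$ in $Z$, $N$ and $f$, and let $\Delta_n=Z_n-Z=f_n-f$.
For $\lambda>0$, set
\begin{equation}\label{eq:estimator}
J(A)=f(A)+\lambda\Tr A,\qquad J_n(A)=f_n(A)+\lambda\Tr A,\qquad \hA\in\mathop{\rm arg\,min}_{A\in\Sb(\calH)}J_n(A).
\end{equation}
Compressing $A$ to the span of the features of the observed and sampled points preserves $f_n$ and does not increase the trace.
On that finite-dimensional space, $J_n$ is coercive and lower semi-continuous, so a minimizer exists.
It is the operator written $V^*\mathbf B_\star V$ by \citet{FB21}.
Their Theorem~4 and Corollary~5 state that if $A_\star$ minimizes $f$ over $\Sb(\calH)$ and $\lambda\geq2c_n$, then with probability $1-2\delta$,
\begin{equation}\label{eq:FB}
|f(A_\star)-f_n(\hA)|\leq\tfrac32\lambda\Tr A_\star\qquad\text{and}\qquad f(\hA)-f(A_\star)\leq3\lambda\Tr A_\star .
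\end{equation}
Here $c_n$ is of order $(\sigma_1\log(2/(\sigma_1\delta))/n)^{1/2}$.
We show in Section~\ref{supp:extra} that $\inf f=-\infty$ for universal kernels.
For this reason, we compare $\hA$ with arbitrary operators.

\paragraph{A spectral threshold.}
The quantity that will replace $c_n$ is
\begin{equation}\label{eq:eps}
\eps_m=\min_{r\geq1}\max\Big\{\frac{r^2}{m},\sqrt{\frac{t_r}{m}}\Big\}.
\end{equation}
It is nonincreasing in $m$ and lies in $[m^{-1},m^{-1/2}]$.
Since $t_r\to0$, we always have $\eps_m=o(m^{-1/2})$.
For the Sobolev space $H^\nu([0,1]^d)$ with $\nu>d/2$, one has $\sigma_j\lesssim j^{-2\nu/d}$ \citep{ET96}.
For the Gaussian kernel, $\sigma_j$ decays at least exponentially in $j^{1/d}$ \citep{Bel18}.
Taking $r\asymp m^{d/(2\nu+3d)}$ and $r\asymp\log^dm$, respectively, gives for $m\geq2$
\begin{equation}\label{eq:examples}
\eps_m\lesssim m^{-\frac{2\nu+d}{2\nu+3d}}\quad\text{(Sobolev)},\qquad\qquad\eps_m\lesssim\frac{\log^{2d}m}{m}\quad\text{(Gaussian)}.
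\end{equation}

\paragraph{Approximating differences of Fredholm determinants.}
For fixed $A$, the leading term of $\Delta_n(A)$ is $(\mu_n-\mu)\varrho_A$, which has order $n^{-1/2}$ unless the intensity is constant.
However, the minimizer in \eqref{eq:estimator} only depends on differences of $\Delta_n$, and these can be much smaller.
Write $\mathfrak d(A,B)=\|\sqrt{\varrho_A}-\sqrt{\varrho_B}\|_{L^2(\mu)}$.

\begin{theorem}[Differences of sampled Fredholm determinants]\label{thm:fredholm}
Let $\delta\in(0,1/2)$ and $\alpha\geq25\log^2(2/\delta)\,\eps_n$.
With probability at least $1-\delta$, we have $C\preceq2C_n+3\alpha\I$, and
\[
|\Delta_n(A)-\Delta_n(B)|\leq\sqrt{2\alpha R}\;\mathfrak d(A,B)+3\alpha R
\]
for all $A,B\in\Sb(\calH)$ such that $R=\Tr A+\Tr B\leq1/(16\alpha)$.
\end{theorem}

The first term is small whenever the two laws are close, even if the operators are far apart.
This matters because $P_A$ need not determine $A$.

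\begin{lemma}[Close laws have close intensities]\label{lem:intensity}
For $A,B\in\Sb(\calH)$, we have $h^2(P_A,P_B)\geq1-\exp(-\mathfrak d(A,B)^2/2)$.
Moreover, $P_A(|\calC|>K)\leq e^{2N(A)-K}$ for all $K\geq0$.
\end{lemma}

For Poisson processes, the first inequality is a known equality; see e.g.\ \citet{Les24}.
Theorem~\ref{thm:fredholm} and Lemma~\ref{lem:intensity} are proved in Section~\ref{supp:fredholm}.

\paragraph{Arbitrary data.}
Our fast rates will use that the data are i.i.d.
Without any such assumption, one can already dispense with $A_\star$ and lower the threshold on $\lambda$.

\begin{proposition}[Objective values for arbitrary data]\label{prop:anydata}
Let $\delta\in(0,1/2)$, $\tau>0$, $b_\tau=\log(8(\tau^{-1}+\sigma_1^{-1})/\delta)$ and $\eta=2\sqrt{b_\tau/(n\tau)}$.
If $\eta\leq1/2$ and $\lambda\geq2\eta\tau$, then with probability at least $1-\delta$, for all $A\in\Sb(\calH)$,
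\[
f(\hA)-2\eta\bar k\;\leq\;J_n(\hA)\;\leq\;f(A)+\tfrac32\lambda\Tr A+\eta\bar k .
\]
\end{proposition}

The proof is in Section~\ref{supp:anydata}.
If $A_\star$ exists, stationarity under scaling gives $\bar k=N(A_\star)\leq\sigma_1\Tr A_\star$.
For large $n$, the choice $\tau=\sigma_1$ then returns the second bound of \eqref{eq:FB}, with a threshold of the same order.
Smaller values of $\tau$ allow $\lambda$ to go down to order $\log n/n$, at the price of a larger $\eta$.

\section{Theoretical guarantees}\label{s:theory}
\paragraph{An oracle inequality.}
From now on, $\calC_1,\dots,\calC_s$ are i.i.d.\ from a law $P$ with $\Lambda$-density $p$, which need not be determinantal.
Define
\[
\calE(A)=\Ps\log\frac{p}{p_A}+\lambda(1+\Tr A),\qquad\calE_\star=\inf_{A\in\Sb(\calH)}\calE(A).
\]
The first term of $\calE(A)$ has expectation $\KL(P\|P_A)$, and it vanishes if $P=P_A$.

\begin{theorem}[Oracle inequality for the discrete solution]\label{thm:oracle}
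There are absolute constants $c_0,c_1$ with the following property.
Let $\delta\in(0,1/2)$, $m=\min(s,n)$ and $L=\log(2m/\delta)$.
Let $K\geq1$ be an integer such that $P(|\calC|>K)\leq\delta/s$.
If
\[
\lambda\geq c_0K^2L^2\eps_m,
\]
then with probability at least $1-3\delta$, every solution $\hA$ of \eqref{eq:estimator} satisfies
\[
J(\hA)-\inf_{\Sb(\calH)}J\leq\calE_\star,\qquad h^2(P,P_{\hA})\leq2c_1K\calE_\star,\qquad\lambda(1+\Tr\hA)\leq4\calE_\star .
\]
\end{theorem}

The proof, in Section~\ref{supp:oracle}, splits each trace ball into cells on which $Z$ is nearly affine.
On each cell the log-likelihood is then nearly concave, and its fluctuations are controlled by writing a log-determinant as an average over Gaussian sketches with $2K+1$ rows.
No lower bound on $p$ and no bound on the rank are needed.

\begin{corollary}[Rates in the well-specified case]\label{cor:rates}
Let $P=P_{A_0}$ with $A_0\in\Sb(\calH)$ and $\Tr A_0\leq R$, and let $n\geq s$.
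Take $K=\lceil2R+\log(s/\delta)\rceil$ and $\lambda=c_0K^2L^2\eps_s$.
With probability at least $1-3\delta$,
\[
h^2(P_{A_0},P_{\hA})\leq2c_1K\lambda(1+R),\qquad f(\hA)\leq f(A)+\lambda(1+R+\Tr A)\quad\text{for all }A\in\Sb(\calH).
\]
In particular, for $s\geq3$ and $\delta=1/s$, any measurable choice of $\hA$ satisfies $\E\,h^2(P_{A_0},P_{\hA})\lesssim\eps_s\log^5s$.
\end{corollary}

We make three comments.
First, by \eqref{eq:examples}, with $n=s$ the likelihood gap is polynomially smaller than $n^{-1/2}$ for Sobolev kernels, and it is $1/n$ up to logarithms for the Gaussian kernel.
Second, $n=s$ sampled points suffice.
The condition in \eqref{eq:FB} would require $n\gtrsim\lambda^{-2}$ for the same $\lambda$, which is nearly $s^2$ for the Gaussian kernel.
Third, Lemma~\ref{lem:intensity} transfers the high-probability Hellinger bound to the fitted intensity.

\paragraph{The minimax rate.}
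On Sobolev balls, no estimator improves on Corollary~\ref{cor:rates} by more than logarithms.

\begin{theorem}[Minimax rate on Sobolev trace balls]\label{thm:minimax}
Let $\calX=[0,1]^d$, and let $\calH=H^\nu(\calX)$ with an equivalent norm, where $\nu>d/2$.
For every $R>0$ and all $s\geq1$,
\[
\inf_{\tilde P}\ \sup_{A\in\Sb(\calH),\,\Tr A\leq R}\E\,h^2(P_A,\tilde P)\;\asymp\;s^{-\frac{2\nu+d}{2\nu+3d}},
\]
where the infimum is over all estimators based on $s$ independent draws from $P_A$.
\end{theorem}

The proof is in Section~\ref{supp:minimax}.
To interpret the exponent, put $\beta=2\nu/d$ and split the domain into $M$ cubes.
Smoothness allows a component of mass $M^{-\beta}$ at this scale, described by an $M\times M$ correlation matrix.
Its roughly $M^2$ entries are visible in the law of pairs of points, but positive semi-definiteness lets them vary freely only by $M^{-1/2}$.
The squared signal is thus $M^{-\beta-1}$, and balancing it with $M^2/s$ gives the rate.

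\section{Discussion}
The estimator of \citet{FB21} has fast rates, and it is minimax optimal up to logarithms on Sobolev balls.
Our analysis has three limitations.
First, like \eqref{eq:FB}, it concerns global minimizers of a nonconvex problem.
We do not prove that the regularized Picard iteration of \citet{FB21} finds one, and maximum likelihood for finite DPPs is NP-hard in the worst case \citep{GJWX22}.
Second, the upper bound without logarithms in Theorem~\ref{thm:minimax} is attained by a test-based estimator, with a constant that is exponential in $R$.
We do not know whether the factor $\log^5s$ can be removed for $\hA$.
Third, the lower bound concerns the number $s$ of patterns only, and fewer than $s$ sampled points may suffice.

\appendix
\begin{center}\large\textbf{Supplementary Material}\end{center}

\paragraph{Roadmap.}
Section~\ref{supp:tools} lists the published inequalities that we use and proves four lemmata.
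Section~\ref{supp:extra} shows that the unpenalized MLE does not exist.
Section~\ref{supp:proofs} proves the results of the main text.
Symbols introduced inside a proof are local to it.
All our function classes depend continuously on a parameter in a separable space, so their suprema are measurable.

\section{Useful technical results}\label{supp:tools}
\subsection{Known inequalities}
For $\varphi(y)=\log(1+y)$ or $\varphi(y)=y/(1+y)$, the map $X\mapsto\Tr\varphi(X)$ is concave, so that
\begin{equation}\label{eq:tangent}
\Tr\varphi(Y)\leq\Tr\varphi(X)+\Tr[\varphi'(X)(Y-X)]\qquad\text{for }X,Y\in\Sb(\calH),
\end{equation}
where $0\preceq\varphi'(X)\preceq\I$. We also use the following facts.
\begin{enumerate}
\item[(F1)] \citep[Lemma 2]{SZ07}
If $\xi_i$ are i.i.d.\ in a Hilbert space and $\|\xi_i\|\leq b$, then with probability $1-\delta$,
\[
\Big\|\frac1n\sum_i\xi_i-\E\xi_1\Big\|\leq\frac{2b\log(2/\delta)}{n}+\sqrt{\frac{2\,\E\|\xi_1\|^2\log(2/\delta)}{n}}.
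\]
\item[(F2)] (\citealp{RCCR18}, as restated in the supplement of \citealp{FB21}.)
Let $C_\tau=C+\tau\I$ and $b\geq\log\big(8\Tr(CC_\tau^{-1})/(\delta\|CC_\tau^{-1}\|_{op})\big)$. With probability $1-\delta$,
\[
\|C_\tau^{-1/2}(C_n-C)C_\tau^{-1/2}\|_{op}\leq\frac{4b}{3n\tau}+\sqrt{\frac{2b}{n\tau}}.
\]
\item[(F3)] \citep[Theorem 2.1]{BBM05}
For a class of functions $z$, let $\mathfrak R=\E\sup_z\frac1s\sum_\ell\epsilon_\ell z(\calC_\ell)$, where the $\epsilon_\ell$ are independent uniform signs.
If $|z|\leq b$ and $Pz^2\leq w$ on the class, then with probability $1-e^{-x}$, $\sup_z(\Ps-P)z\leq4\mathfrak R+\sqrt{2wx/s}+3bx/s$.
\item[(F4)] \citep[Chapters 4--7]{Ver18}
A ball of radius $\rho$ in $\R^k$ is covered by $(1+2\rho/\eta)^k$ balls of radius $\eta$.
An $\eta$-separated subset of a set of Gaussian width $w$ has log-cardinality at most $cw^2/\eta^2$ (Sudakov).
Of two centered Gaussian processes, the one with smaller increments has the smaller expected supremum (Sudakov--Fernique).
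A $1$-Lipschitz function of a standard Gaussian vector has variance at most $c$.
Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages.
\item[(F5)] \citep[Proposition 5 of the arXiv version]{Bar13}
Given densities of laws $P_1,\dots,P_M$, there is an estimator $\tilde P$ with $\E\,h^2(P,\tilde P)\leq c(\min_ih^2(P,P_i)+\log M/s)$ for every $P$ with a $\Lambda$-density.
\item[(F6)] (Fano's inequality; see \citealp[Chapter 2]{Tsy09}.)
If $P_1,\dots,P_M$ are $2\eta$-separated for $h$, and $\KL(P_i\|Q)\leq\kappa$ for some $Q$ and all $i$, then every estimator has $\max_i\E_i\,h^2(P_i,\tilde P)\geq\eta^2(1-(s\kappa+\log2)/\log M)$.
\end{enumerate}

\subsection{Technical lemmata}
\begin{lemma}[Rescaling]\label{lem:scaling}
We have $N_n(\hA)+\lambda\Tr\hA\leq\bar k$.
If $J(A)<\infty$, there is $u\in[0,1]$ such that $J(uA)\leq J(A)$ and $N(uA)+\lambda\Tr(uA)\leq\bar k$.
\end{lemma}
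\begin{proof}
For $u>0$, we have $u\frac{\rmd}{\rmd u}J(uA)=N(uA)+\lambda\Tr(uA)-\bar k$.
The right-hand side is continuous and equals $-\bar k$ at $u=0$.
Take the largest $u\in[0,1]$ at which it is nonpositive.
The same identity holds for $J_n$ and $N_n$, and $u\mapsto J_n(u\hA)$ is stationary at $u=1$.
\end{proof}

\begin{lemma}[Peeling]\label{lem:peeling}
Consider a class of functions with $|z|\leq b$ and Rademacher average $\mathfrak R$, and let $x\geq1$.
With probability at least $1-e^{-x}$, every $z$ in the class satisfies $(\Ps-P)z\leq Pz^2/(4b)+4\mathfrak R+cbx/s$.
\end{lemma}
\begin{proof}
This is a standard argument.
For $j\geq1$, apply (F3) to the subclass where $Pz^2\leq2^jb^2x/s$, with $(j+1)x$ in place of $x$.
The failure probabilities sum to at most $e^{-x}$.
Given $z$, take the least admissible $j$, so that $Pz^2\geq(2^{j-1}-1)b^2x/s$. Then
\[
(\Ps-P)z-\frac{Pz^2}{4b}\leq4\mathfrak R+\frac{bx}{s}\Big(\sqrt{2^{j+1}(j+1)}+3(j+1)+\frac14-2^{j-3}\Big),
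\]
and the bracket is bounded above uniformly in $j$.
\end{proof}

\subsection{Gaussian sketches}
Let $G$ consist of $q$ independent isonormal Gaussian processes on a separable Hilbert space $\mathcal G$.
In finite dimension, $G$ is a standard Gaussian matrix with $q$ rows.
If $W$ is a Hilbert--Schmidt operator into $\mathcal G$, then $GW$ is a Gaussian operator into $\R^q$, with $\E\|GW\|_{HS}^4\leq3q^2\|W\|_{HS}^4$.
Lipschitz constants below refer to $\|\cdot\|_{HS}$.
The next lemma combines an average over $G$ with the usual vector contraction argument \citep{BM02,Mau16}.
Its bound does not depend on $\dim\mathcal G$ or on the offsets $Y_\ell$.

\begin{lemma}[Contraction after sketching]\label{lem:sketch}
Let $\mathcal F$ be a separable Hilbert space.
For $1\leq\ell\leq s$, let $Y_\ell:\R^{k_\ell}\to\mathcal G$ and $\Psi_\ell:\R^{k_\ell}\to\mathcal F$ be linear, and let $F_\ell:\R^{q\times k_\ell}\to\R$ be $1$-Lipschitz.
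For independent standard normal $\gamma_\ell$ and $\rho>0$,
\[
\E_\gamma\sup_{W:\mathcal F\to\mathcal G,\ \|W\|_{HS}\leq\rho}\ \sum_\ell\gamma_\ell\,\E_GF_\ell\big(G(Y_\ell+W\Psi_\ell)\big)\leq c\,q\rho\psi,\qquad\text{where }\psi^2=\sum_\ell\|\Psi_\ell\|_{HS}^2 .
\]
\end{lemma}
\begin{proof}
For $V:\mathcal F\to\R^q$ and $j\geq0$, let
\[
X(V)=\sum_\ell\gamma_\ell\big[F_\ell(GY_\ell+V\Psi_\ell)-F_\ell(GY_\ell)\big],\qquad M_j=\sup_{\|V\|_{HS}\leq2^j\sqrt q\rho}X(V)\geq0 .
\]
The subtracted term is centered in $\gamma$ and free of $V$, so it suffices to bound $\E_\gamma\sup_W\E_GX(GW)$.

Fix $G$. The increments of $X$ are dominated by those of $V\mapsto\sum_\ell\langle\matG_\ell,V\Psi_\ell\rangle_{HS}$, where the $\matG_\ell$ are independent standard Gaussian $q\times k_\ell$ matrices.
By Sudakov--Fernique,
\[
\E_\gamma M_j\leq2^j\sqrt q\rho\;\E\Big\|\sum_\ell\matG_\ell\Psi_\ell^*\Big\|_{HS}\leq2^jq\rho\psi .
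\]
Also, $M_j$ is $2^j\sqrt q\rho\psi$-Lipschitz in $\gamma$, so $\E_\gamma M_j^2\leq c(2^jq\rho\psi)^2$.
Hence $\Xi=\sum_{j\geq0}4^{-j}M_j$ satisfies $(\E_{\gamma,G}\,\Xi^2)^{1/2}\leq cq\rho\psi$.

For any $V$, the least $j\geq0$ with $\|V\|_{HS}\leq2^j\sqrt q\rho$ gives
$X(V)\leq4^j\Xi\leq(1+4\|V\|_{HS}^2/(q\rho^2))\,\Xi$.
Take $V=GW$ and apply the Cauchy--Schwarz inequality in $G$.
This yields $\E_GX(GW)\leq(1+4\sqrt3)(\E_G\Xi^2)^{1/2}$ for every admissible $W$.
Taking the supremum over $W$ and the expectation in $\gamma$ completes the proof.
\end{proof}

\begin{lemma}[Log-determinants are averages over sketches]\label{lem:logdet}
Let $1\leq k\leq K$ and $q=2K+1$.
There is a $2$-Lipschitz function $F:\R^{q\times k}\to\R$ such that $\log\det(\matI+Y^*Y)=\E_GF(GY)$ for every linear $Y:\R^k\to\mathcal G$.
Moreover, $Y\mapsto\log\det(\matI+Y^*Y)$ is $\sqrt k$-Lipschitz.
\end{lemma}
\begin{proof}
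Let $l(\matM)=\log\det(\matM^\top\matM)$, and let $\matG$ be a standard Gaussian $q\times k$ matrix independent of $G$.
At a matrix of full column rank,
\[
\|\nabla l(\matM)\|_{HS}^2=4\Tr[(\matM^\top\matM)^{-1}]=4\sum_{j=1}^kd_j^{-2},
\]
where $d_j$ is the distance from column $j$ to the span of the others.
Let $\matM=\matG+\matY$ with $\matY$ deterministic.
Given the other columns, $d_j^2$ is a noncentral $\chi^2$ variable with $q-k+1$ degrees of freedom, and it stochastically dominates the central one.
Thus $\E d_j^{-2}\leq1/(q-k-1)\leq1/K$, and $\E\|\nabla l(\matG+\matY)\|_{HS}\leq2$.

Consider a segment $(\matY_u)_{0\leq u\leq1}$.
The function $u\mapsto\exp l(\matG+\matY_u)$ is almost surely a nonzero polynomial.
By Tonelli's theorem, its logarithmic derivative is almost surely integrable on $[0,1]$, so it has no zero there.
Integrating gives $\E|l(\matG+\matY_1)-l(\matG+\matY_0)|\leq2\|\matY_1-\matY_0\|_{HS}$.
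Therefore $F(\matY)=\E[l(\matG+\matY)-l(\matG)]$ is $2$-Lipschitz.
The identity follows because $\matG+GY$ has the law of $\matG(\matI+Y^*Y)^{1/2}$ and the Wishart log-determinant $l(\matG)$ is integrable.

For the last claim, the gradient $2Y(\matI+Y^*Y)^{-1}$ has rank at most $k$ and operator norm at most $1$.
\end{proof}

Finally, for a given $r$, we fix for each $A\in\Sb(\calH)$ a factorization
\begin{equation}\label{eq:factor}
A=W_A^*W_A,\qquad W_A\Pi_r=\Pi_rW_A\Pi_r,\qquad\|W_A\|_{HS}^2=\Tr A .
\end{equation}
It is obtained as $W_A=OA^{1/2}$, where $O$ is an orthogonal operator mapping the range of $A^{1/2}\Pi_r$ into that of $\Pi_r$.
The operators $W_A\Pi_r$ thus lie in a fixed space of dimension at most $r^2$.

\section{Extra result: the unpenalized MLE does not exist}\label{supp:extra}
\begin{proposition}
Suppose that $\calH$ is dense in the continuous functions on $\calX$, as it is for Gaussian and Sobolev kernels.
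If $\bar k>0$, then $\inf_{\Sb(\calH)}f=-\infty$.
\end{proposition}
\begin{proof}
Let $z_1,\dots,z_k$ be the distinct observed points, and let $T>0$.
Since $\mu$ has no atoms, there are continuous functions $g_i$ with $g_i(z_j)=2T\delta_{ij}$ and $\|g_i\|_{L^2(\mu)}\leq1/2$.
Approximate them uniformly by $u_i\in\calH$ such that $\|u_i\|_{L^2(\mu)}\leq1$ and all singular values of $[u_i(z_j)]$ are at least $T$.
For $A=\sum_iu_i\otimes u_i$, we have $Z(A)\leq\Tr(AC)\leq k$ and $A_{\calC_\ell}\succeq T^2\matI$.
Hence $f(A)\leq k-2\bar k\log T$, and $T$ is arbitrary.
\end{proof}

\section{Deferred proofs}\label{supp:proofs}
\subsection{Differences of Fredholm determinants}\label{supp:fredholm}
\begin{proof}[Proof of Theorem~\ref{thm:fredholm}]
Let $\eps=\eps_n$, let $r$ attain the minimum in \eqref{eq:eps}, and write $\Pi=\Pi_r$.
Regard $\phi(x)\otimes\phi(x)$ as a vector in the space of Hilbert--Schmidt operators, and let $\Omega$ be its uncentered covariance under $\mu$.
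The projector $M\mapsto\Pi M\Pi$ has rank at most $r^2$.
The trace of $\Omega$ on the orthogonal complement of its range is $\int(\|\phi\|^4-\|\Pi\phi\|^4)\rmd\mu\leq2t_r$. Therefore
\[
\Tr[\Omega(\Omega+\eps\I)^{-1}]\leq r^2+2t_r/\eps\leq3n\eps .
\]
Apply (F1) to $\xi_i=(\Omega+\eps\I)^{-1/2}[\phi(x'_i)\otimes\phi(x'_i)]$, with $b=\eps^{-1/2}$.
Since $n\eps\geq1$, the deviation is at most $5\log(2/\delta)\sqrt\eps\leq\sqrt\alpha$ with probability $1-\delta$.
Write $g_M(x)=\langle\phi(x),M\phi(x)\rangle$, so that $\langle M,\Omega M\rangle_{HS}=\|g_M\|_{L^2(\mu)}^2$.
On this event, the Cauchy--Schwarz inequality and $\eps\leq\alpha$ give, for every Hilbert--Schmidt $M$,
\begin{equation}\label{eq:event}
|(\mu_n-\mu)g_M|\leq\sqrt\alpha\,\|g_M\|_{L^2(\mu)}+\alpha\|M\|_{HS}.
\end{equation}
For $M=u\otimes u$, this implies
\[
\langle u,(C-C_n)u\rangle\leq\sqrt\alpha\|u\|\langle u,Cu\rangle^{1/2}+\alpha\|u\|^2\leq\tfrac12\langle u,Cu\rangle+\tfrac32\alpha\|u\|^2,
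\]
which is the first claim.

Next, $\Delta_n(A)=\log\det(\I+E)$ with $E=T_A(C_n-C)T_A^*$, and $\Tr E=(\mu_n-\mu)\varrho_A$.
Note that $T_A^*T_A\preceq A$ and $T_ACT_A^*\preceq\I$; in particular, $\varrho_A\leq\Tr A$.
Let $H$ be self-adjoint with $\|H\|_{HS}\leq1$, and put $M=T_A^*HT_A$.
Then $\Tr(HE)=(\mu_n-\mu)g_M$, $\|M\|_{HS}\leq\Tr A$, and
\[
\|g_M\|_{L^2(\mu)}^2\leq\int\|T_A\phi\|^2\|HT_A\phi\|^2\rmd\mu\leq\Tr A\cdot\Tr(HT_ACT_A^*H)\leq\Tr A .
\]
By \eqref{eq:event} and $\alpha\Tr A\leq1/16$, we obtain $\|E\|_{HS}\leq\frac54\sqrt{\alpha\Tr A}\leq\frac12$.
Since $0\leq y-\log(1+y)\leq y^2$ for $|y|\leq1/2$,
\[
0\leq(\mu_n-\mu)\varrho_A-\Delta_n(A)\leq2\alpha\Tr A,
\]
and likewise for $B$.
It remains to apply \eqref{eq:event} to $M=T_A^*T_A-T_B^*T_B$.
Here $g_M=\varrho_A-\varrho_B$, $\|M\|_{HS}\leq R$, and $\|g_M\|_{L^2(\mu)}\leq\sqrt{2R}\,\mathfrak d(A,B)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:intensity}]
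Let $u\geq0$ be bounded and measurable.
Apply \eqref{eq:expansion} to $w=\sqrt u\,A^{1/2}\phi$, and then \eqref{eq:tangent} at $X=A^{1/2}CA^{1/2}$. This gives
\[
P_A\prod_{x\in\calC}u(x)\leq\exp\int(u-1)\varrho_A\,\rmd\mu .
\]
The choice $u=e$ and Markov's inequality yield the tail bound.
If $u$ is also bounded away from zero, the Cauchy--Schwarz inequality gives
\[
\Big(\int\sqrt{p_Ap_B}\,\rmd\Lambda\Big)^2\leq P_A\prod_{x\in\calC}u(x)\cdot P_B\prod_{x\in\calC}\frac1{u(x)}\leq\exp\int\big[(u-1)\varrho_A+(u^{-1}-1)\varrho_B\big]\rmd\mu .
\]
Take $u=\sqrt{(\varrho_B+\eta)/(\varrho_A+\eta)}$ with $\eta>0$.
Both $u\varrho_A$ and $\varrho_B/u$ are at most $\sqrt{(\varrho_A+\eta)(\varrho_B+\eta)}$.
Letting $\eta\to0$ bounds the left-hand side by $\exp(-\mathfrak d(A,B)^2)$.
\end{proof}

\subsection{Objective values for arbitrary data}\label{supp:anydata}
\begin{proof}[Proof of Proposition~\ref{prop:anydata}]
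We have $\Tr(CC_\tau^{-1})/\|CC_\tau^{-1}\|_{op}\leq\tau^{-1}+\sigma_1^{-1}$.
So (F2) applies with $b=b_\tau$, and its bound equals $\eta^2/3+\eta/\sqrt2\leq\eta$.
Since $\eta\tau\leq\lambda/2$ and $\eta\leq1/2$, with probability $1-\delta$,
\[
C\preceq(1+2\eta)C_n+\lambda\I,\qquad C_n\preceq(1+\eta)C+\tfrac\lambda2\I .
\]
The first inequality and \eqref{eq:tangent} give $Z(\hA)\leq Z_n(\hA)+2\eta N_n(\hA)+\lambda\Tr\hA$.
With Lemma~\ref{lem:scaling}, this is the lower bound on $J_n(\hA)$.
For $A'=A/(1+\eta)$, the second inequality and \eqref{eq:tangent} give $Z_n(A')\leq Z(A)+\frac\lambda2\Tr A$.
Hence $J_n(\hA)\leq J_n(A')\leq f(A)+\bar k\log(1+\eta)+\frac32\lambda\Tr A$.
\end{proof}

\subsection{The oracle inequality}\label{supp:oracle}
The main work is the following bound on the exact likelihood.

\begin{proposition}[Uniform likelihood bound]\label{prop:uniform}
There are absolute constants $c_1,c_2$ such that, with $\delta,m,L,K$ as in Theorem~\ref{thm:oracle}, the following holds with probability at least $1-2\delta$.
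Every $\calC_\ell$ has at most $K$ points, and for all $A\in\Sb(\calH)$ with $\Tr A\leq m$,
\[
\Ps\log\frac p{p_A}\geq\frac{h^2(P,P_A)}{c_1K}-c_2KL^2\eps_m(1+\Tr A).
\]
\end{proposition}

The proof adapts three classical devices: optimality conditions at a likelihood projection \citep{LB99}, averaging a candidate with a reference element \citep{vdG00}, and Markov's inequality for root likelihood ratios \citep{BC91}.
A concave--convex splitting of the DPP likelihood was used for optimization by \citet{MS15}.

\begin{proof}
Write $\eps=\eps_m$, let $r$ attain the minimum in \eqref{eq:eps}, and put $\Pi=\Pi_r$ and $\Pi^\perp=\I-\Pi$. Then
\begin{equation}\label{eq:budget}
1/s\leq1/m\leq\eps\leq1,\qquad r^2\leq s\eps,\qquad t_r\leq s\eps^2 .
\end{equation}

\paragraph{Reductions.}
With probability at least $1-\delta$, all $\calC_\ell$ have at most $K$ points.
Given this event, they are i.i.d.\ from $P'=P(\,\cdot\mid|\calC|\leq K)$.
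The density $p'$ of $P'$ satisfies $\log p\geq\log p'-1/s$ on its support.
Also $h^2(P,P')\leq1/s$, so that $h^2(P',P_A)\geq\frac12h^2(P,P_A)-1/s$.
Up to changing the constants, we may thus assume that $|\calC|\leq K$ holds $P$-almost surely.

By a union bound, it now suffices to fix $R\in\{1,\dots,m\}$ and to prove that, with probability $1-\delta/m$,
\begin{equation}\label{eq:goal}
\Ps\log\frac p{p_A}\geq\frac{h^2(P,P_A)}{cK}-cKL^2R\eps\qquad\text{whenever }\Tr A\leq R .
\end{equation}

\paragraph{Step 1: a partition on which $Z$ is nearly affine.}
We claim that $\{A\in\Sb(\calH):\Tr A\leq R\}$ has a deterministic partition into $M$ cells, with $\log M\leq cLRs\eps$, such that any $A,B$ in the same cell satisfy
\begin{equation}\label{eq:cell}
\|C^{1/2}(A-B)C^{1/2}\|_{HS}^2\leq8R\eps,\qquad\|(W_A-W_B)\Pi\|_{HS}\leq m^{-2}.
\end{equation}
Split $C^{1/2}AC^{1/2}$ orthogonally into $\Pi C^{1/2}AC^{1/2}\Pi$ and a remainder.
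The first part lies in a ball of radius $R$ and dimension at most $r^2$, which is covered by $(3m)^{r^2}$ balls of radius $\sqrt{R\eps}$.
The remainder is the image of $A$ under a linear map whose squared Hilbert--Schmidt norm is at most $\sum_{\max(i,j)>r}\sigma_i\sigma_j\leq2t_r$.
As $\|A\|_{HS}\leq R$, the remainders form a set of Gaussian width at most $R\sqrt{2t_r}$.
By Sudakov's inequality and \eqref{eq:budget}, this set is covered by $\exp(cRs\eps)$ balls of radius $\sqrt{R\eps}$.
Finally, by \eqref{eq:factor}, the operators $W_A\Pi$ are covered by $(5m^3)^{r^2}$ balls of radius $m^{-2}/2$.
Intersecting the three covers proves the claim.

Set $x=L+\log M$, so that $1\leq x\leq cLRs\eps$ and $2Me^{-x}=\delta/m$.
We may therefore discard two events of probability $e^{-x}$ per cell.

Fix a cell and an element $B$ of it, and let $Q=C^{1/2}(\I+C^{1/2}BC^{1/2})^{-1}C^{1/2}$, so that $0\preceq Q\preceq C$.
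For bounded $H\succeq0$, the second derivative of $Z$ along the segment from $B$ to $H$ lies between $-\|C^{1/2}(H-B)C^{1/2}\|_{HS}^2$ and $0$. Hence
\begin{equation}\label{eq:affine}
0\leq Z(B)+\Tr[Q(H-B)]-Z(H)\leq\tfrac12\|C^{1/2}(H-B)C^{1/2}\|_{HS}^2 .
\end{equation}
The right-hand side is at most $4R\eps$ when $H$ is in the cell.

\paragraph{Step 2: a reference element for the cell.}
For $(A,u)\in\Sb(\calH)\times[0,\infty)$, set
\[
H(A,u)=A+u\Pi^\perp+\eps\I,\qquad\pi(A,u)=\Tr[(Q+\eps\I)A]+us\eps^2 .
\]
Consider the deterministic problem
\[
\max_{A\in\Sb(\calH),\,u\geq0}\ P\log\frac{\det H(A,u)_\calC}{\det(\eps\I)_\calC}-\pi(A,u).
\]
The integrand lies between $0$ and $K\log(1+(\Tr A+u)/\eps)$, while $\pi(A,u)\geq\eps(\Tr A+u)$.
So $\Tr A+u$ is bounded along a maximizing sequence.
Extract a subsequence along which $u$ converges and $A$ converges in the weak operator topology.
The integral converges by dominated convergence, and $\pi$ is lower semi-continuous by Fatou's lemma.
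Hence there is a maximizer $(\bar A,\bar u)$.
Let $\bar H$ and $\bar\pi$ be the corresponding values of $H$ and $\pi$, and define
\[
U=U(\calC)=\Phi_\calC\bar H_\calC^{-1/2}.
\]
Then $U^*\bar HU=\matI$, so $\|U\|_{op}^2\leq1/\eps\leq m$.

The derivative of $H\mapsto\log\det H_\calC$ at $\bar H$ in a bounded direction $E$ is $\Tr(U^*EU)$.
Since $U$ is bounded, we may differentiate under $P$.
Optimality in the directions $(A,0)$, $(0,1)$ and $\pm(\bar A,\bar u)$ gives, for every $A\in\Sb(\calH)$,
\begin{equation}\label{eq:KKT}
\begin{gathered}
P\Tr(U^*AU)\leq\Tr[(Q+\eps\I)A],\qquad P\|\Pi^\perp U\|_{HS}^2\leq s\eps^2,\\
\bar\pi=P\Tr[U^*(\bar H-\eps\I)U]\leq P|\calC| .
\end{gathered}
\end{equation}
Let $\bar Z=Z(B)-\Tr(QB)+\bar\pi+\eps$ and $\bar p(\calC)=e^{-\bar Z}\det\bar H_\calC$.
We have $\Tr(Q\bar H)\leq\Tr(Q\bar A)+\bar ut_r+\eps\leq\bar\pi+\eps$.
By \eqref{eq:affine}, $Z(\bar H)\leq\bar Z$, that is, $\int\bar p\,\rmd\Lambda\leq1$.

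\paragraph{Step 3: a quadratic drift.}
For $A$ in the cell, let $a=Z(A)-\bar Z$, so that
\[
y:=\log(p_A/\bar p)=\log\det(U^*AU)-a .
\]
By \eqref{eq:affine} and \eqref{eq:KKT},
\begin{equation}\label{eq:a}
a\geq\Tr(QA)-4R\eps-\bar\pi-\eps\geq P\Tr(U^*AU-\matI)-6R\eps .
\end{equation}
Write the eigenvalues of $U^*AU$ as $2e^{g_i}-1$.
They lie in $[0,m^2]$, so $-\log2\leq g_i\leq2L$.
Define the following functions of $\calC$:
\[
z=z_A=\sum_ig_i=\log\det\frac{\matI+U^*AU}2,\qquad v=\sum_ig_i^2 .
\]
Then $|z|\leq2KL$ and $z^2\leq Kv$.
Since $e^g\geq1+g+g^2/4$ for $g\geq-\log2$, we have $\Tr(U^*AU-\matI)\geq2z+v/2$.
With \eqref{eq:a}, this gives
\begin{equation}\label{eq:drift}
D:=a-2Pz+6R\eps\;\geq\;\frac{Pv}2\;\geq\;\frac{Pz^2}{2K}.
\end{equation}
Since $2e^g-1\leq e^{2g}$, we also have $y\leq2z-a$, and therefore
\begin{equation}\label{eq:basic}
\Ps y\leq2(\Ps-P)z-D+6R\eps .
\end{equation}

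\paragraph{Step 4: fluctuations within the cell.}
We bound the Rademacher average $\mathfrak R$ of the class $\{z_A\}$, for $A$ in the cell.
Up to a term that does not depend on $A$, we have $z_A=\log\det(\matI+Y^*Y)$ with $Y=W_AU$.
By \eqref{eq:cell} and the last claim of Lemma~\ref{lem:logdet}, replacing $Y$ with $W_B\Pi U+W_A\Pi^\perp U$ changes $z_A$ by at most $\sqrt K\,m^{-3/2}\leq K\eps$.
Condition on the data, and discard empty configurations, which contribute zero.
Apply Lemmas~\ref{lem:logdet} and~\ref{lem:sketch} with
\[
Y_\ell=W_B\Pi U(\calC_\ell),\qquad\Psi_\ell=\Pi^\perp U(\calC_\ell),\qquad\rho=\sqrt R,\qquad q=2K+1 .
\]
Jensen's inequality and \eqref{eq:KKT} then yield
\[
\mathfrak R\leq K\eps+\frac{cK\sqrt R}s\big(s\,P\|\Pi^\perp U\|_{HS}^2\big)^{1/2}\leq cK\sqrt R\,\eps .
\]
Use Lemma~\ref{lem:peeling} with $b=2KL$, together with \eqref{eq:drift} and $L\geq1$.
With probability $1-e^{-x}$, every $A$ in the cell satisfies $2(\Ps-P)z\leq D/2+cKL^2R\eps$.
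By \eqref{eq:basic}, it follows that $\Ps y\leq-D/2+cKL^2R\eps$.

Next, let $\xi=\sqrt{\bar p/p}$ and $\theta=1-P\xi$.
Since $P\xi^2\leq1$, we have $0\leq P(1-\xi)^2\leq2\theta$.
By Markov's inequality, $\prod_\ell\xi(\calC_\ell)\leq e^x(1-\theta)^s$ with probability $1-e^{-x}$, and then $\Ps\log(\bar p/p)\leq-2\theta+2x/s$.
Adding the two bounds gives, for every $A$ in the cell,
\begin{equation}\label{eq:almost}
\Ps\log\frac p{p_A}\geq2\theta+\frac D2-cKL^2R\eps .
\end{equation}

\paragraph{Step 5: from the drift to the Hellinger distance.}
In view of \eqref{eq:almost}, inequality \eqref{eq:goal} will follow from the deterministic bound
\begin{equation}\label{eq:conversion}
h^2(P,P_A)\leq2\theta+c(KD+R\eps).
\end{equation}
Since $h^2\leq1$, we may assume that $D\leq1$ and $R\eps\leq1$.
Let $\zeta=\min(2,e^{y/2})$ and $\omega=1-\zeta+\frac12(1-\zeta)^2$.
The identity $1-\xi\zeta=(1-\xi)+(1-\zeta)-(1-\xi)(1-\zeta)$ shows that
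\[
h^2(P,P_A)=1-P(\xi e^{y/2})\leq1-P(\xi\zeta)\leq2\theta+P\omega .
\]
We have $\omega\leq3/2$, and also $\omega\leq(y^2-y)/2$.
Indeed, for $y\leq2\log2$ we have $1-\zeta\leq-y/2$ and $|1-\zeta|\leq|y|$, while for larger $y$ we have $\omega=-1/2$.
We claim that, pointwise,
\begin{equation}\label{eq:omega}
\omega\leq\tfrac12(a-2z)+c(Kv+a^2).
\end{equation}
If $v\leq1/4$, then $|g_i|\leq1/2$ for all $i$, so that $|\log(2e^{g_i}-1)-2g_i|\leq cg_i^2$.
Thus $|y-(2z-a)|\leq cv$, and \eqref{eq:omega} follows from $\omega\leq(y^2-y)/2$ and $z^2\leq Kv$.
If $v>1/4$, then $\omega-\frac12(a-2z)\leq\frac52+z^2+a^2\leq11Kv+a^2$.

Integrating \eqref{eq:omega} and using \eqref{eq:drift}, we get $P\omega\leq c(KD+a^2)$.
Finally, $a=D+2Pz-6R\eps$ and $(Pz)^2\leq2KD$, so that $a^2\leq c(KD+R\eps)$.
This proves \eqref{eq:conversion}, and the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
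Work on the intersection of the events of Proposition~\ref{prop:uniform} and of Theorem~\ref{thm:fredholm} with $\alpha=25L^2\eps_m$.
It has probability at least $1-3\delta$, and $\bar k\leq K$ on it.
We have $\alpha/\lambda\leq25/(c_0K^2)$, and we take $c_0$ large enough for each step below.

The functions $\calE$ and $J$ differ by a constant.
By Lemma~\ref{lem:scaling}, the infimum $\calE_\star$ may be restricted to operators $A$ with $J(A)<\infty$ and $N(A)+\lambda\Tr A\leq K$.
Fix such an $A$.
Both $\Tr A$ and $\Tr\hA$ are at most $K/\lambda\leq m$.
Proposition~\ref{prop:uniform} thus gives
\begin{equation}\label{eq:coercive}
\calE(A')\geq\frac{h^2(P,P_{A'})}{c_1K}+\frac\lambda2(1+\Tr A')\qquad\text{for }A'\in\{A,\hA\}.
\end{equation}
Let $\Sigma=\calE(A)+\calE(\hA)$ and $R=\Tr A+\Tr\hA$.
Then $R\leq2K/\lambda\leq1/(16\alpha)$, and \eqref{eq:coercive} implies
\[
R\leq2\Sigma/\lambda,\qquad h^2(P_A,P_{\hA})\leq2c_1K\Sigma .
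\]
Since $C\preceq2C_n+3\alpha\I$, inequality \eqref{eq:tangent} at $X=2\hA^{1/2}C_n\hA^{1/2}$ and Lemma~\ref{lem:scaling} give $N(\hA)\leq2N_n(\hA)+3\alpha\Tr\hA\leq2K$.
Hence $\mathfrak d=\mathfrak d(A,\hA)$ satisfies $\mathfrak d^2\leq N(A)+N(\hA)\leq3K$.
By Lemma~\ref{lem:intensity} and the inequality $1-e^{-u}\geq u/(1+u)$,
\[
\mathfrak d^2\leq(2+\mathfrak d^2)\,h^2(P_A,P_{\hA})\leq10c_1K^2\Sigma .
\]
Now $J_n(\hA)\leq J_n(A)$, so Theorem~\ref{thm:fredholm} yields
\[
\calE(\hA)-\calE(A)\leq\Delta_n(A)-\Delta_n(\hA)\leq\Big(\sqrt{40c_1K^2\alpha/\lambda}+6\alpha/\lambda\Big)\Sigma\leq\frac\Sigma3 .
\]
This means $\calE(\hA)\leq2\calE(A)$, and therefore $\calE(\hA)\leq2\calE_\star$.
The first claim follows because $J(\hA)-\inf J=\calE(\hA)-\calE_\star$.
The other two follow from \eqref{eq:coercive}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
We have $N(A_0)\leq\Tr(A_0C)\leq R$, so the chosen $K$ is admissible by Lemma~\ref{lem:intensity}.
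Apply Theorem~\ref{thm:oracle} with $\calE_\star\leq\calE(A_0)\leq\lambda(1+R)$.
For $\delta=1/s$, the exceptional event adds at most $3/s\leq3\eps_s$ to the risk.
\end{proof}

\subsection{The minimax rate}\label{supp:minimax}
The upper bound uses the exterior algebra description of DPPs; see \citet{Lyo03} and \citet{Bar13}.
The role of positive semi-definiteness in both bounds was suggested by the work of \citet{AK17} on compressing Gram matrices.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $\beta=2\nu/d>1$, so that $\sigma_j\lesssim j^{-\beta}$ and the claimed rate is $s^{-(\beta+1)/(\beta+3)}$.
Put $v_A(\calC)=(\det A_\calC)^{1/2}$.

\paragraph{Upper bound.}
Fix $r\geq1$ and write $\Pi=\Pi_r$.
We construct a Hellinger net of the trace ball with radius $r^{-(\beta+1)/2}$ and log-cardinality $\lesssim r^2$.

Let $\Theta$ multiply the $j$th eigenvector of $C$ by $(j/r)^{\beta/2}$ for $j\leq r$, and act as the identity on the orthogonal complement of these vectors.
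Then $t:=\Tr(\Theta^2C)\lesssim r^{1-\beta}$.
Let $\mathcal B$ be the Hilbert--Schmidt ball of radius $\sqrt R$ in the $r^2$-dimensional space $\{W=\Pi W\Pi\}$.
The symmetric convex set $\mathcal B\Theta\subset\mathcal B$ has relative volume $(r!/r^r)^{\beta r/2}\geq e^{-\beta r^2/2}$.
By the volume argument, at most $(3e^{\beta/2})^{r^2}$ translates $W_0+\mathcal B\Theta$, with $W_0\in\mathcal B$, cover $\mathcal B$.
Group the operators $A$ with $\Tr A\leq R$ into cells, according to a translate that contains $W_A\Pi$.
Within a cell,
\[
W_A=W_0+V_A\Theta\qquad\text{with }\|V_A\|_{HS}^2\leq2R .
\]
Thus $W_A\phi(x)=\tilde W_A(\phi(x)\oplus\Theta\phi(x))$, where $\tilde W_A=[W_0,V_A]:\calH\oplus\calH\to\calH$ satisfies $\|\tilde W_A\|_{HS}^2\leq3R$.

We now pass to exterior algebras, normalized by $\|u_1\wedge\dots\wedge u_k\|^2=\det[\langle u_i,u_j\rangle]$.
An operator $W$ lifts to $W^\wedge:u_1\wedge\dots\wedge u_k\mapsto Wu_1\wedge\dots\wedge Wu_k$.
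If $W$ is Hilbert--Schmidt, then $\|W^\wedge\|_{HS}^2=\det(\I+W^*W)\leq\exp\|W\|_{HS}^2$.
With the points of $\calC$ in a fixed order, set
\[
Y(\calC)=\bigwedge_{x\in\calC}W_0\phi(x),\qquad\Psi(\calC)=\bigwedge_{x\in\calC}\big(\phi(x)\oplus\Theta\phi(x)\big)-\bigwedge_{x\in\calC}\big(\phi(x)\oplus0\big).
\]
These vectors are the same for all $A$ in the cell, and
\[
v_A(\calC)=\|Y(\calC)+\tilde W_A^\wedge\Psi(\calC)\|,\qquad\|\tilde W_A^\wedge\|_{HS}^2\leq e^{3R}.
\]
The second wedge in $\Psi$ is an orthogonal projection of the first.
By Pythagoras' theorem, \eqref{eq:expansion} and \eqref{eq:tangent},
\[
\int\|\Psi\|^2\rmd\Lambda=e^{Z(\I+\Theta^2)}-e^{Z(\I)}\leq e^2t .
\]

Suppose that a cell contains $M$ operators whose functions $v_A$ are pairwise more than $\eta$ apart in $L^2(\Lambda)$.
By the law of large numbers under $\Lambda/e$, there are configurations $\calC'_1,\dots,\calC'_k$ such that $\sum_\ell\|\Psi(\calC'_\ell)\|^2\leq3kt$ and the $M$ vectors $(v_A(\calC'_\ell))_{\ell\leq k}$ are $\eta\sqrt{k/3}$-separated.
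For $q=1$, we have $\|u\|=\sqrt{\pi/2}\,\E|Gu|$.
Lemma~\ref{lem:sketch}, with $k_\ell=1$ and $F_\ell=|\cdot|$, therefore bounds the Gaussian width of these vectors by $ce^{3R/2}\sqrt{kt}$.
Sudakov's inequality gives $\log M\leq ce^{3R}t/\eta^2$, which is $\lesssim r^2$ for $\eta^2=r^{-\beta-1}$.

Taking a maximal separated family in each cell, we obtain an $\eta$-net of $\{v_A:\Tr A\leq R\}$ with log-cardinality $\lesssim r^2$.
Since $\|v_A\|_{L^2(\Lambda)}\geq1$, the function $\sqrt{p_A}$ is the projection of $v_A$ onto the unit ball of $L^2(\Lambda)$.
This projection is $1$-Lipschitz, so we also have an $\eta$-net for $h$.
By (F5), the minimax risk is $\lesssim r^{-\beta-1}+r^2/s$.
The choice $r=\lceil s^{1/(\beta+3)}\rceil$ proves the upper bound.

\paragraph{Lower bound: construction.}
Split $\calX$ into $M$ equal cubes, where $M\geq2$ is the $d$th power of an integer.
Fix a smooth function with values in $[0,1]$, compactly supported in $(0,1)^d$, and equal to $1$ on a set of measure $1/2$.
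Let $b_1,\dots,b_M$ be its rescaled copies in the cubes.
They have disjoint supports, and $b_i=1$ on a set $\mathcal Q_i$ of measure $1/(2M)$.
Scaling the Fourier transform shows that $\|b_i\|_\calH^2\lesssim M^{\beta-1}$.

Let $T=M(M-1)/2$, and consider the $2^T$ symmetric $M\times M$ matrices $\matS$ with zero diagonal and entries $\pm1$ elsewhere.
At least half of them satisfy $\|\matS\|_{op}\leq c_3\sqrt M$, for an absolute $c_3\geq1$ \citep[Corollary 4.4.8]{Ver18}.
By Hoeffding's inequality, a Hamming ball of radius $T/4$ contains at most $2^Te^{-T/8}$ matrices.
Greedy selection thus yields a family $\mathcal M$ of at least $e^{T/8}/2$ matrices that satisfy the norm bound and pairwise differ in more than $T/4$ entries above the diagonal.

Let $\theta=1/(2c_3\sqrt M)$, $a\in(0,1]$ and $\tau=aM^{-\beta}$.
For $\matS\in\mathcal M\cup\{\mathbf 0\}$, define
\[
A^{\matS}=a\,1\otimes1+\tau\sum_{i,j=1}^M(\delta_{ij}+\theta\matS_{ij})\,b_i\otimes b_j,
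\]
where $1$ is the constant function.
Since $\|\theta\matS\|_{op}\leq1/2$, we have $A^{\matS}\succeq0$ and $\Tr A^{\matS}\leq a\|1\|_\calH^2+\frac32\tau\sum_i\|b_i\|_\calH^2\lesssim a$.
Fix $a$, independently of $M$, so that this trace is at most $R$.
Write $P_{\matS}$, $p_{\matS}$ and $v_{\matS}$ for the associated objects.
Note that $0\leq Z(A^{\matS})\leq\Tr(A^{\matS}C)\leq a+\tau\leq2$.

\paragraph{Lower bound: divergences.}
A configuration $\calC$ of $k$ points meets the supports of at most $k$ of the $b_i$.
The corresponding principal submatrix of $\theta\matS$ has norm at most $u=\min(k\theta,1/2)$. Therefore
\[
(1-u)A^{\mathbf 0}_\calC\preceq A^{\matS}_\calC\preceq(1+u)A^{\mathbf 0}_\calC .
\]
So $P_{\matS}\ll P_{\mathbf 0}$, and $w=\det A^{\matS}_\calC/\det A^{\mathbf 0}_\calC$ satisfies $|w-1|\leq k^2\theta(3/2)^k$.
Moreover, $w=1$ for $k\leq1$, because $\matS$ has zero diagonal.

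The largest eigenvalue of $C^{1/2}A^{\mathbf 0}C^{1/2}$ lies in $[a,2]$, so the others sum to at most $\tau$.
By \eqref{eq:expansion} and homogeneity, $P_{\mathbf 0}(|\calC|=k)$ is at most the $k$th elementary symmetric function of these eigenvalues.
For $k\geq2$, this gives
\[
P_{\mathbf 0}(|\calC|=k)\leq\frac{2\tau^{k-1}}{(k-1)!}+\frac{\tau^k}{k!}\leq\frac{3\tau}{(k-1)!}.
\]
Summing over $k$, we find $P_{\mathbf 0}(w-1)^2\leq c\tau\theta^2$.
Since $p_{\matS}/p_{\mathbf 0}=w/P_{\mathbf 0}w$ and $P_{\mathbf 0}w\geq e^{-2}$, bounding the Kullback--Leibler divergence by the $\chi^2$ divergence yields
\begin{equation}\label{eq:KL}
\KL(P_{\matS}\|P_{\mathbf 0})\leq e^4P_{\mathbf 0}(w-1)^2\lesssim M^{-\beta-1}.
\end{equation}

\paragraph{Lower bound: separation.}
For $i<j$, the two-point configurations with one point in $\mathcal Q_i$ and one in $\mathcal Q_j$ have $\Lambda$-measure $1/(4M^2)$.
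On these configurations,
\[
v_{\matS}^2=(a+\tau)^2-(a+\tau\theta\matS_{ij})^2\leq6\tau .
\]
If $\matS_{ij}\neq\matS'_{ij}$, then $|v_{\matS}^2-v_{\matS'}^2|=4a\tau\theta$ there, so that $(v_{\matS}-v_{\matS'})^2\geq\frac23a^2\tau\theta^2$.
Distinct elements of $\mathcal M$ therefore satisfy $\|v_{\matS}-v_{\matS'}\|_{L^2(\Lambda)}^2\gtrsim M^{-\beta-1}$.

On the other hand, $v_{\matS}=\sqrt{p_{\matS}/p_{\matS}(\emptyset)}$ with $p_{\matS}(\emptyset)\geq e^{-2}$.
As $\Lambda(\{\emptyset\})=1$, we also have $|\sqrt{p_{\matS}(\emptyset)}-\sqrt{p_{\matS'}(\emptyset)}|\leq\sqrt2\,h(P_{\matS},P_{\matS'})$.
It follows that $\|v_{\matS}-v_{\matS'}\|_{L^2(\Lambda)}\leq\sqrt2(e+e^2)\,h(P_{\matS},P_{\matS'})$, and hence
\begin{equation}\label{eq:separation}
h^2(P_{\matS},P_{\matS'})\gtrsim M^{-\beta-1}.
\end{equation}

Finally, let $M$ be the smallest $d$th power above $M_0s^{1/(\beta+3)}$, where $M_0$ depends only on $\calH$ and $R$.
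Recall that $\log|\mathcal M|\geq T/8-\log2$.
By \eqref{eq:KL}, for $M_0$ large enough, $s\KL(P_{\matS}\|P_{\mathbf 0})+\log2\leq\frac12\log|\mathcal M|$ for all $\matS\in\mathcal M$.
By (F6) and \eqref{eq:separation}, the minimax risk is $\gtrsim M^{-\beta-1}\asymp s^{-(\beta+1)/(\beta+3)}$.
\end{proof}

\end{document}
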